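# One Step Size per Subband or per Coefficient? Worst-Case Rates for Orthonormal Wavelet Deconvolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—The subband adaptive iterative shrinkage/thresholding algorithm uses one step size per subband. We determine how much its worst-case convergence rate can improve when every coefficient has its own step size. The distortion is an invertible circular convolution. The transform is a $J$-stage orthonormal wavelet transform whose FIR lowpass filter vanishes on the unit circle only at $-1$, as all Daubechies filters do. In one dimension, the largest possible gain is of order $J$ for every such filter. If the magnitude response of the distortion is nonincreasing, the gain is bounded, and we give explicit subband steps that are optimal within a constant among all diagonal choices. For images, the largest gain is of order $J^2$ with the Haar and length-4 Daubechies filters. All constants depend only on the filter.**

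***Index Terms*—Aliasing, convergence rate, deconvolution, diagonal preconditioning, iterative thresholding, subband adaptive.**

## I. Introduction

Wavelet regularized deconvolution is often carried out by alternating a gradient step with soft thresholding. Thresholding acts on one coefficient at a time, so each coefficient may have its own step size at almost no extra cost per iteration. For time-invariant distortions, however, the established rules use one step size per subband [1], [20], [21]. This seems harmless, because the distortion treats all positions alike. But the wavelet transform does not treat them alike. In this paper we determine what the restriction costs.

Let $N\ge 2^{J+2}$ be a power of two and let $H$ be a real invertible $N\times N$ circulant matrix. Let $T$ be the synthesis matrix of a $J$-stage periodic orthonormal wavelet transform. Subbands $1,\dots,J$ run from fine to coarse, and subband $J+1$ is the lowpass one. The task is to minimize

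$$\|y-HT\mathbf c\|_2^2+\lambda\|\mathbf c\|_1 .\tag{1}$$

The lowpass filter is a real polynomial $h(z)$ with $h(0)\ne0$, $h(1)=\sqrt2$, and $|h(z)|^2+|h(-z)|^2=2$ on the unit circle. We assume throughout that

$$h(z)=(1+z)^Kq(z),\qquad q(z)\neq0\ \text{ for } |z|=1.\tag{2}$$

This covers the Haar filter, all Daubechies filters and all symlets.

Set $A=T^*H^*HT$, and call a diagonal matrix $D$ *admissible* if $D-A$ is positive semidefinite.

*Algorithm 1:* Given an admissible $D$ with diagonal entries $D_{j,k}$, iterate the following.

1) $\mathbf c:=\mathbf c+D^{-1}T^*H^*(y-HT\mathbf c)$.
2) Soft-threshold each $c_{j,k}$ at level $\lambda/(2D_{j,k})$.

The choice $D_{j,k}=\alpha_j$ gives the subband adaptive algorithm (SISTA) studied by Bayram and Selesnick [1]. When $D$ is scaled to be just admissible, the worst-case linear convergence factor is $1-1/\kappa(D)$, where

$$\kappa(D)=\lambda_{\max}(D^{-1}A)/\lambda_{\min}(D^{-1}A).\tag{3}$$

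Let $\kappa_{\rm c}$ be the minimum of $\kappa(D)$ over all positive diagonal $D$, and let $\kappa_{\rm s}$ be the minimum over those that are constant on subbands. The *gain* $\kappa_{\rm s}/\kappa_{\rm c}$ measures the speed-up available from coefficientwise steps. We prove three results, with constants that depend only on $h$.

1) The gain is at most $CJ$ for every $H$ (Prop. 3). For every filter satisfying (2) and all $J$ and $N$ as above, some $H$ has gain at least $cJ$ (Prop. 4).
2) If $|H(\omega)|$ is nonincreasing on $[0,\pi]$, an explicit subband rule achieves $\kappa\le C\kappa_{\rm c}$ (Prop. 5).
3) For images and the separable transform, the largest gain is of order $J^2$ for the Haar and length-4 Daubechies filters (Prop. 6).

To see where a gain can come from, take the Haar basis and let $H$ resemble a first difference. Each wavelet is mapped to three spikes. At a multiple of $2^J$, spikes from all $J$ scales coincide, and the steps must shrink to accommodate them. A subband rule pays this price everywhere, although most wavelets in a subband meet only a few coarser ones.

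### A. Prior Work

General diagonal steps were suggested by Daubechies, Defrise and De Mol [5] and by Elad *et al.* [8]. Vonesch and Unser [20] derived subband steps for the Shannon basis. Bayram and Selesnick [1] treated arbitrary filter banks, using row sums of the norms of the blocks of $A$. Zhang and Kingsbury [21] tightened these bounds and observed that ignoring aliasing often works in practice. Subband steps have also been used in MRI [10], where Muckley *et al.* [14] introduced position-dependent steps to handle shift-variant systems. The Jacobi and sparse approximate inverse rules of Escande and Weiss [9] are defined entrywise. For an exact convolution and an orthonormal basis, both are constant on subbands.

Levelwise scaling gives bounded condition numbers for elliptic operators when the wavelet is regular enough [4]. Oswald [16] analyzed a borderline case for the Haar basis. We assume no relation between the distortion and the regularity of the wavelet.

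For general matrices, optimal diagonal scaling is a semidefinite program [18]. Jacobi scaling is optimal within a factor equal to the largest number of nonzeros in a row [19], and its condition number is at most the square of the optimum [11]. Here these results bound the gain by $N$ and by $\kappa_{\rm c}$, respectively. A block scaling argument in the spirit of [6] gives $(J+1)^2$ (Corollary 1). We know of no earlier sharp bound on the gain, nor of an example in which it is unbounded.

### B. Outline

Section II expresses the convergence rate in the frequency domain. Section III proves the upper bound on the gain, and Section IV constructs distortions that attain it. Section V gives the step size rule for monotone blurs. Section VI treats images, and Section VII lists what remains open.

## II. Rate of Convergence and Aliasing

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $h$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

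### A. The Worst-Case Rate

As in [1], the R-factor is the supremum of $\limsup_n\|\mathbf c^n-\mathbf c^*\|^{1/n}$ over starting points, where $\mathbf c^*$ minimizes (1). The following is a version of [1, Cor. 1].

*Proposition 1:* For admissible $D$, the largest R-factor of Algorithm 1 over all observations $y$ is $1-\lambda_{\min}(D^{-1}A)$.

*Proof:* In the norm $\|D^{1/2}\cdot\|$, Step 1 contracts by this factor and Step 2 is nonexpansive. Since $HT$ is invertible, we can choose $y$ so that $\mathbf c^*$ has no zero entry. Near such a point the iteration is affine with linear part $I-D^{-1}A$, so the factor is attained. ∎

### B. The Filter Bank in the Frequency Domain

Identify signals with polynomials modulo $z^N-1$, and let $g(z)=z^{\deg h}h(-1/z)$. The scaling vectors and wavelets are

$$\phi_{j,k}=z^{2^jk}\prod_{i=0}^{j-1}h(z^{2^i}),\qquad \psi_{j,k}=z^{2^jk}g(z^{2^{j-1}})\prod_{i=0}^{j-2}h(z^{2^i}),$$

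with $k$ taken modulo $N2^{-j}$. The columns of $T$ are $f_{j,k}=\psi_{j,k}$ for $j\le J$ and $f_{J+1,k}=\phi_{J,k}$. Let $\Pi_j$ project onto the span of the $\phi_{j,k}$. The subband projections are $Q_j=\Pi_{j-1}-\Pi_j$ for $j\le J$ and $Q_{J+1}=\Pi_J$.

Frequencies are taken modulo $2\pi$ and represented in $[-\pi,\pi)$. A *symbol* is a nonnegative function on the DFT grid, identified with the corresponding circulant operator. We set

$$m=|H(\omega)|^2,\qquad w=1/m,\qquad \delta(\omega)=|1-e^{\mathrm i\omega}|^{2K}.$$

Let $P(\omega)=|h(e^{\mathrm i\omega})|^2/2$ and $G(\omega)=P(\omega+\pi)=1-P(\omega)$. Define

$$\Phi_j(\omega)=\prod_{i=0}^{j-1}P(2^i\omega),\qquad \Psi_j(\omega)=\Phi_{j-1}(\omega)G(2^{j-1}\omega)\quad(j\le J),\tag{4}$$

and $\Psi_{J+1}=\Phi_J$, so that $\sum_j\Psi_j=1$. By (2), $G\asymp\delta\asymp|\omega|^{2K}$ and $P\asymp1$ on $[-\pi/2,\pi/2]$. Hence, for $j\le J$,

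$$\Phi_j\asymp1\ \text{ if }|\omega|\le\pi2^{-j},\qquad \Psi_j\asymp(2^j|\omega|)^{2K}\ \text{ if }|\omega|\le\pi2^{1-j}.\tag{5}$$

A *$j$-class* is a set of aliased frequencies $\{\omega:2^j\omega\equiv\theta\}$. In the DFT basis, $\Pi_j$ and $Q_j$ ($j\le J$) are block diagonal over the $j$-classes. Each block is a rank-one projection, with diagonal $\Phi_j$ or $\Psi_j$ respectively. This is the usual description of a shift-invariant space [3].

Introduce the averaging operator

$$\mathcal P\sigma(\theta)=\sum_{2\omega\equiv\theta}P(\omega)\sigma(\omega),$$

so that $\mathcal P^j\sigma(\theta)$ is the sum of $\Phi_j\sigma$ over a $j$-class. For $s_j(\sigma)=\|Q_j\sigma^{1/2}\|^2$, the block structure gives

$$s_j(\sigma)=\max_\theta\sum_{2\omega\equiv\theta}G(\omega)\,\mathcal P^{j-1}\sigma(\omega)\qquad(j\le J),\tag{6}$$

$$\max\sigma\Psi_j\le s_j(\sigma)\le\max\mathcal P^{j-1}\sigma\qquad(j\le J+1).\tag{7}$$

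The last inequality is an equality for $j=J+1$.

We also need the transfer operator $\mathcal La(\theta)=\frac12\sum_{2\omega\equiv\theta}|q(e^{\mathrm i\omega})|^2a(\omega)$. It satisfies $\mathcal P(\delta a)=\delta\,\mathcal La$. The next lemma is standard in the theory of wavelet regularity [7].

*Lemma 1:* There is $\rho\in(4^{-K},1)$ such that $\mathcal L^l1\asymp\rho^l$ and $\mathcal P^l\delta\asymp\rho^l\delta$ for all $l\ge0$.

*Proof:* Let $d=\deg q$. The operator $\mathcal L$ preserves the cone of nonnegative trigonometric polynomials of degree at most $d$. By (2), $\mathcal L^l$ makes every nonzero member strictly positive once $2^l>2d$. The Perron–Frobenius theorem for cones [2] therefore gives $\rho>0$, an eigenfunction $p>0$ with $\mathcal Lp=\rho p$, and a linear functional $\varphi$ with $\varphi\circ\mathcal L=\rho\varphi$ that is positive on nonzero members of the cone. Since $p\asymp1$, both estimates follow.

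The identity $\rho p(0)=4^{-K}p(0)+\frac12q(-1)^2p(\pi)$ gives $\rho>4^{-K}$. Now let $\theta$ be a maximizer of $\delta p$ of least modulus. It is nonzero. The number $\rho\,(\delta p)(\theta)$ is an average of values of $\delta p$ that gives positive weight to the smaller value at $\theta/2$. Thus $\rho<1$. ∎

We write $\rho=4^{-r}$, so that $0<r<K$. Let $B_n=[-\pi2^{-n},\pi2^{-n})$. The *octaves* are $\Omega_n=B_{n-1}\setminus B_n$ for $n\le J$, and $\Omega_{J+1}=B_J$. For $n\le J$, the $n$-class of $\theta$ meets $\Omega_n$ in exactly one point, at which $2^{n-1}\omega\equiv\theta/2+\pi$. By (5), (7) and Lemma 1,

$$\mathcal P^n1_{\Omega_n}\asymp\delta,\qquad s_j(1_{\Omega_n})\lesssim\rho^{j-n}\quad(j\ge n).\tag{8}$$

### C. Averaging the Steps

For a nonnegative array $\tau=(\tau_{j,k})$ and a symbol $\sigma$, put

$$L(\tau,\sigma)=\max_{\|u\|=1}\sum_{j,k}\tau_{j,k}|\langle\sigma^{1/2}u,f_{j,k}\rangle|^2=\|\tau^{1/2}T^*\sigma T\tau^{1/2}\|.\tag{9}$$

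This quantity is monotone, homogeneous and subadditive in each argument. A matrix $D$ is admissible exactly when $L(1/D,m)\le1$, and

$$\kappa(D)=L(1/D,m)\,L(D,w).$$

We write $\bar\tau_j$ for the mean of $\tau_{j,k}$ over $k$. A *subband array* is one that does not depend on $k$.

*Lemma 2:* We have $L(\tau,\sigma)\ge\bar\tau_js_j(\sigma)$ for each $j$, and $L(\tau,\sigma)\ge\max\sigma\sum_j\bar\tau_j\Psi_j$.

*Proof:* Suppose $u$ is supported on one $j$-class (one $J$-class if $j=J+1$). Then $|\langle\sigma^{1/2}u,f_{j,k}\rangle|$ does not depend on $k$, so subband $j$ contributes $\bar\tau_j\|Q_j\sigma^{1/2}u\|^2$ to (9). Some such $u$ attains $s_j(\sigma)$, which gives the first bound. Taking $u$ to be a single frequency gives the second. ∎

*Corollary 1:* For every $j$, and at every frequency,

$$s_j(m)s_j(w)\le\kappa_{\rm c},\qquad m\sum_is_i(w)\Psi_i\le\kappa_{\rm c},\qquad w\sum_is_i(m)\Psi_i\le\kappa_{\rm c}.\tag{10}$$

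In particular, $\kappa_{\rm s}\le(J+1)^2\kappa_{\rm c}$.

*Proof:* Take $D$ with $L(1/D,m)=1$ and $L(D,w)=\kappa_{\rm c}$. Let $t_j$ be the mean of $1/D_{j,k}$. Since $t_j\bar D_j\ge1$, Lemma 2 gives $s_j(m)\le1/t_j\le\bar D_j$ and $s_j(w)\le\kappa_{\rm c}t_j$. These bounds and the second part of Lemma 2 yield (10). For $\alpha_j=s_j(m)$, subadditivity gives $L(1/\alpha,m)\le J+1$ and $L(\alpha,w)\le(J+1)\kappa_{\rm c}$. ∎

The second bound in Lemma 2 involves no aliasing terms. It is accurate within a factor of two whenever finer subbands take larger steps.

*Proposition 2:* If $\tau_1\ge\dots\ge\tau_{J+1}\ge0$, then $L(\tau,\sigma)\le2\max\sigma\sum_j\tau_j\Psi_j$.

*Proof:* For a unit vector $v$, Lagrange's identity gives

$$\|x\|^2-|\langle x,v\rangle|^2=\sum_{a<b}|x_av_b-x_bv_a|^2\le2\sum_a(1-|v_a|^2)|x_a|^2.$$

Hence $I-\Pi_j$ is at most twice its diagonal part in the DFT basis. The same then holds for $\sum_j\tau_jQ_j=\tau_{J+1}I+\sum_{j\le J}(\tau_j-\tau_{j+1})(I-\Pi_j)$. Multiply on both sides by $\sigma^{1/2}$. ∎

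## III. An Upper Bound on the Gain

Corollary 1 loses a factor $J+1$ at each end of the spectrum. In one dimension, the combined loss can be held to order $J$.

*Proposition 3:* For every invertible circulant $H$, the admissible subband array $\alpha$ that minimizes $\prod_j\alpha_j$ satisfies $\kappa(\alpha)\lesssim J\kappa_{\rm c}$.

The proof rests on the decay of aliased energy from stage to stage. Let $\chi_n=1-1_{B_n}$.

*Lemma 3:* For every symbol $\sigma$ and $1\le n\le j\le J$,

$$s_j(\sigma\chi_n)\lesssim\rho^{j-n}\sum_{i=1}^n4^{-K(n-i)}s_i(\sigma).$$

*Proof:* The case $j=n$ is immediate. Let $\hat\sigma_n=\mathcal P^n(\sigma\chi_n)$, so that $\hat\sigma_0=0$. The sum defining $\hat\sigma_n(\theta)$ omits only the frequency $2^{-n}\theta$. Therefore

$$\hat\sigma_n(\theta)=P(\theta/2)\,\hat\sigma_{n-1}(\theta/2)+G(\theta/2)\,\mathcal P^{n-1}\sigma(\theta/2+\pi).$$

Since $G(\theta/2+\pi)\asymp1$, (6) bounds the last term by $C|\theta|^{2K}s_n(\sigma)$. By induction, $\hat\sigma_n\lesssim\delta\sum_{i\le n}4^{-K(n-i)}s_i(\sigma)$. For $j>n$, apply $\mathcal P^{j-1-n}$ and use Lemma 1 and (7). ∎

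*Proof of Prop. 3:* For unit vectors $u$ and $v$, let $a_j=\|Q_jm^{1/2}u\|^2$ and $b_j=\|Q_jw^{1/2}v\|^2$. We first show that

$$\sum_{j=1}^{J+1}a_jb_j\lesssim\kappa_{\rm c}.\tag{11}$$

The term $j=J+1$ is covered by (10). For $j\le J$, write $a_jb_j=\|R_j(u\otimes v)\|^2$ with $R_j=Q_jm^{1/2}\otimes Q_jw^{1/2}$. Let $u_n$ and $v_n$ be the parts of $u$ and $v$ in $\Omega_n$. Then

$$u\otimes v=1_{B_j}u\otimes v+\chi_ju\otimes1_{B_j}v+\sum_{n\le j}\big(u_n\otimes\chi_nv+\chi_{n-1}u\otimes v_n\big).\tag{12}$$

The set $B_j$ meets each $j$-class once. With $u(\omega)$ denoting the unitary DFT of $u$, (10) therefore gives

$$\sum_{j\le J}\|R_j(1_{B_j}u\otimes v)\|^2\le\sum_\omega|u(\omega)|^2m(\omega)\sum_js_j(w)\Psi_j(\omega)\le\kappa_{\rm c}.$$

The second term of (12) is handled in the same way, with $m$ and $w$ exchanged.

For the remaining terms, (8) and Lemma 3 give

$$\|R_j(u_n\otimes\chi_nv)\|^2\lesssim\rho^{2(j-n)}\|u_n\|^2\,\Big(\max_{\Omega_n}m\Big)\sum_{i\le n}4^{-K(n-i)}s_i(w).$$

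On $\Omega_n$ we have $\Psi_i\asymp4^{-K(n-i)}$ for $i\le n$. By (10), the right side is thus at most $C\kappa_{\rm c}\rho^{2(j-n)}\|u_n\|^2$. The term $\chi_{n-1}u\otimes v_n$ obeys the symmetric bound. So $R_j$ maps the sum in (12) to a vector of norm at most

$$C\kappa_{\rm c}^{1/2}\sum_{n\le j}\rho^{j-n}(\|u_n\|+\|v_n\|).$$

Since $\rho<1$, Young's convolution inequality completes the proof of (11).

We finish with the variational argument behind Lozanovskii's factorization theorem [12]. Let $\mathcal A$ be the convex hull of the vectors $(a_j)$ as $u$ varies. It is compact and contains a strictly positive vector. Let $a^*$ maximize $\prod_ja_j$ on $\mathcal A$. First-order optimality gives $\sum_ja_j/a_j^*\le J+1$ on $\mathcal A$, so $\alpha=(J+1)a^*$ is admissible. Any admissible $\alpha'$ has $\sum_ja_j^*/\alpha_j'\le1$. By the arithmetic–geometric mean inequality, $\alpha$ is therefore the unique minimizer of the product.

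Finally, (11) is linear in $a$, so it holds for $a^*$. Thus $L(\alpha,w)=\max_v\sum_j\alpha_jb_j\lesssim J\kappa_{\rm c}$. ∎

## IV. Distortions That Attain the Bound

*Proposition 4:* For every $J\ge1$ and every power of two $N\ge2^{J+2}$, there is a real invertible circulant $H$ with $\kappa_{\rm c}\asymp J^3$ and $\kappa_{\rm s}\asymp J^4$.

The example is built from the difference operator $\nabla=(1-z)^K$, whose squared magnitude response is $\delta$. We show that under $\nabla$ subband steps at different scales must share one budget, whereas coefficientwise steps need not.

### A. A Constraint on Subband Steps

Let $X=\{\omega:2^J\omega\equiv\pi\}$. The test vector below is modeled on the testing conditions for Haar multipliers in [15].

*Lemma 4:* Let $0\le n\le J$ and $E>0$, and suppose that $\mathcal P^n\sigma\asymp E\rho^n\delta$. Then every subband array $\tau$ satisfies

$$L(\tau,\sigma1_X)\gtrsim E\sum_{j=n+1}^{J+1}\rho^j\tau_j.$$

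*Proof:* Put $\sigma_j=\mathcal P^j\sigma$, so that $\sigma_j\asymp E\rho^j\delta$ for $j\ge n$. Let $e$ be a unit vector in the range of $\Pi_J$ supported on $X$, and let $u=\sigma^{1/2}e$. Then $\|u\|^2=\sigma_J(\pi)\asymp E\rho^J$.

On each $j$-class, $e$ is a multiple of the vector spanning the range of $\Pi_j$. Hence $\|\Pi_j\sigma e\|^2=\mathcal P^{J-j}(\sigma_j^2)(\pi)$. Subtracting consecutive identities gives $\|Q_j\sigma e\|^2=\mathcal P^{J-j}V_j(\pi)$ for $j\le J$, where

$$V_j(2\omega)=P(\omega)G(\omega)\,[\sigma_{j-1}(\omega)-\sigma_{j-1}(\omega+\pi)]^2.$$

Since $\delta(0)=0<\delta(\pi)$, there is a constant integer $l_0$ such that, for $j>n$, $V_j(\theta)\gtrsim E^2\rho^{2j}\delta(\theta)$ whenever $|\theta|\le\pi2^{-l_0}$. Keeping only the preimage $2^{-l_0}\theta$, we get $\mathcal P^{l_0}V_j\gtrsim E^2\rho^{2j}\delta$. Lemma 1 now yields

$$\|Q_j\sigma^{1/2}u\|^2\gtrsim E^2\rho^{J+j}\asymp E\rho^j\|u\|^2\qquad(n<j\le J-l_0).$$

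At most $l_0+1$ indices $j>n$ remain. By Lemma 2, it suffices to check $s_j(\sigma1_X)\gtrsim E\rho^j$ for each of them. For $j\le J$ this follows from (6), because $2^{j-1}X$ contains a frequency of modulus at least $\pi/2$. For the last index, $s_{J+1}(\sigma1_X)=\sigma_J(\pi)$. ∎

### B. Position-Dependent Steps

Let $q_l(z)=\prod_{i=0}^{l-1}q(z^{2^i})$. Its squared $\ell_2$ norm is the mean of $\mathcal L^l1$, so $\|q_l\|_2^2\asymp\rho^l$. It has $O(2^l)$ coefficients, so $\|q_l\|_1\lesssim(2\rho)^{l/2}$. We need an exponential improvement of this bound. The reduction to orthogonal matrices below follows ideas of Protasov and Voynov [17, Thms. 2 and 3]. The last step uses the orthonormality of $h$ to exclude that case.

*Lemma 5:* There is $\eta<1$ such that $\|q_l\|_1\lesssim(2\rho)^{l/2}\eta^l$.

*Proof:* If $d=\deg q=0$, take $\eta=2^{-1/2}$. Otherwise let $W$ be the space of real polynomials of degree less than $d$, with the norm $\|a\|^2=\varphi(|a|^2)$ from the proof of Lemma 1. Define $M_0,M_1:W\to W$ by

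$$q(z)a(z)=\sqrt{\rho/2}\,\big[(M_0a)(z^2)+z\,(M_1a)(z^2)\big].\tag{13}$$

Applying $\varphi$ to $\mathcal L|a|^2$ gives $\|M_0a\|^2+\|M_1a\|^2=2\|a\|^2$.

The identity $h(z)h(1/z)+h(-z)h(-1/z)=2$ shows that $q(z)$ and $q(-z)$ are coprime. If $M_0a=0$ or $M_1a=0$, then $qa$ is odd or even. In that case $q(-z)$ divides $a$, so $a=0$. Both maps are therefore invertible.

Let $F_l(a)$ be the mean of $\|Ma\|$ over the $2^l$ products $M$ of $l$ factors from $\{M_0,M_1\}$. It is nonincreasing in $l$. Its maximum $\epsilon_l$ over the unit sphere is submultiplicative in $l$. Iterating (13) gives $\|q_l\|_1\lesssim(2\rho)^{l/2}\epsilon_l$. It thus suffices to show that some $\epsilon_l<1$.

Suppose not. By compactness, some unit $a$ has $F_l(a)=1$ for all $l$. The mean of $\|Ma\|^2$ is also $1$, so $\|Ma\|=1$ for every product $M$. Let $W_0$ be the span of these vectors $Ma$, including $a$.

Consider the linear span of the quadratic forms $x\mapsto\|Mx\|^2-\|x\|^2$ on $W_0$. Composition with $M_0$ or $M_1$ maps this finite-dimensional space injectively into itself, hence onto itself. The common zero set of the forms is therefore invariant under $M_0^{\pm1}$ and $M_1^{\pm1}$, and these maps preserve the norm on it. This set contains every $Ma$, so it spans $W_0$. Consequently $M_0$ and $M_1$ generate a bounded group on $W_0$, and they preserve some inner product there.

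Collect an orthonormal basis for that inner product in a column $\mathbf a(z)$ of polynomials. By (13), there are orthogonal matrices $U_0,U_1$ with

$$q(z)\,\mathbf a(z)=\sqrt{\rho/2}\,(U_0+zU_1)\,\mathbf a(z^2).$$

Let $z_0$ be a root of $q$. Then $0<|z_0|\ne1$, so $U_0+z_0U_1$ is invertible and $\mathbf a(z_0^2)=0$. Whenever $\mathbf a(\zeta)=0$, one of the square roots of $\zeta$ is not a root of $q$, and $\mathbf a$ vanishes there too. Repeating this produces zeros of $\mathbf a$ with infinitely many different moduli, a contradiction. ∎

*Lemma 6:* There are weights $\beta_{j,k}>0$, $1\le j\le J$, with $\bar\beta_j\lesssim1$, such that for all $x$

$$\sum_{j\le J}\sum_k\frac{|\langle x,\nabla\phi_{j,k}\rangle|^2+|\langle x,\nabla\psi_{j,k}\rangle|^2}{\rho^j\beta_{j,k}}\lesssim\|x\|^2.$$

*Proof:* For $0\le j<J$, let $e_{j,k}=\rho^{-j/2}z^{2^jk}q_j(z)$. Before periodization these vectors have bounded norms, and each overlaps boundedly many others with the same $j$. Hence $\sum_{k'}|\langle e_{j,k},e_{j,k'}\rangle|\lesssim1$, and periodization preserves this bound.

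For $n=j+l$, we have $e_{n,k'}=\rho^{-l/2}\sum_tq_l[t]\,e_{j,2^lk'+t}$, where $q_l[t]$ are the coefficients of $q_l$. Lemma 5 then gives, for all $j$ and $n$,

$$\sum_{k,k'}|\langle e_{j,k},e_{n,k'}\rangle|\lesssim N2^{-(j+n)/2}\eta^{|n-j|}.$$

Define $\gamma_{j,k}=\sum_{n,k'}2^{(n-j)/2}|\langle e_{j,k},e_{n,k'}\rangle|$. Then $\bar\gamma_j\lesssim\sum_n\eta^{|n-j|}\lesssim1$. By Gershgorin's theorem with weights $2^{j/2}$, the Gram matrix of the $e_{j,k}$ is at most $\operatorname{diag}(\gamma)$. Equivalently,

$$\sum_{j,k}|\langle x,e_{j,k}\rangle|^2/\gamma_{j,k}\le\|x\|^2.$$

Now $(1-z)^K\prod_{i=0}^{j-1}h(z^{2^i})=(1-z^{2^j})^Kq_j(z)$. So $\rho^{-j/2}\nabla\phi_{j+1,k}$ and $\rho^{-j/2}\nabla\psi_{j+1,k}$ are fixed linear combinations of the $e_{j,2k+t}$ with $0\le t\le K+\deg h$. Take $\beta_{j+1,k}=\sum_t\gamma_{j,2k+t}$ over this range. ∎

### C. The Construction

*Proof of Prop. 4:* Let $\omega_n=2\pi2^{-n}$ for $1\le n\le J$, let $\omega_{J+1}=0$, and let $Z$ be the set of all $\pm\omega_n$. Let $b(\omega)=\max(|\omega|,2^{-J})^{2r}$, so that $b\asymp\rho^n$ on $\Omega_n$ and at $\pm\omega_n$. Define $H=m^{1/2}$ by

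$$m=\delta+J^{-2}b\ \text{ off }Z,\qquad m=J^{-3}b\ \text{ on }Z.$$

This symbol is even and positive. It describes a regularized difference filter with one notch per octave.

*Subband steps.* Since $X$ and $Z$ are disjoint, Lemma 4 with $\sigma=\delta$ and $n=0$ gives $L(1/\alpha,m)\gtrsim\sum_j\rho^j/\alpha_j$. Lemma 2 at the frequency $\omega_j$ gives $L(\alpha,w)\gtrsim J^3\alpha_j/\rho^j$ for every $j$. Hence $\kappa_{\rm s}\gtrsim J^4$.

*Coefficientwise steps.* Put $\beta_{J+1,k}=\beta_{J,k}$ and $D_{j,k}=\rho^j\min(1+\beta_{j,k},J)$. Then

$$\rho^j\le D_{j,k}\le J\rho^j,\qquad\bar D_j\lesssim\rho^j,\qquad\frac1{D_{j,k}}\le\frac1{\rho^j\beta_{j,k}}+\frac1{J\rho^j}.$$

Lemma 6 and the bound $s_j(\delta)\lesssim\rho^j$ give $L(1/D,\delta)\lesssim1$. Splitting $b$ over $\Omega_1,\dots,\Omega_{j-1}$ and $B_{j-1}$, and using (8), gives $s_j(b)\lesssim j\rho^j$. So $L(1/D,b)\lesssim J^2$, and therefore $L(1/D,m)\lesssim1$.

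At the other end of the spectrum, $w\le J^2/b+J^31_Z/b$. Since $4^K\rho>1$, (5) gives $\sum_j\rho^j\Psi_j\lesssim b$. Prop. 2 then yields $L(D,1/b)\lesssim J$.

For the notches, note that $\Psi_j(\pm\omega_n)$ vanishes if $j>n$ and is $O(4^{-K(n-j)})$ otherwise. Let $x_n$ be the norm of the part of a unit vector $u$ at $\pm\omega_n$. By the triangle inequality and the single-frequency computation in Lemma 2,

$$\sum_kD_{j,k}|\langle(1_Z/b)^{1/2}u,f_{j,k}\rangle|^2\lesssim\Big(\sum_{n\ge j}(4^K\rho)^{-(n-j)/2}x_n\Big)^2.$$

Young's inequality gives $L(D,1_Z/b)\lesssim1$. Thus $L(D,w)\lesssim J^3$ and $\kappa_{\rm c}\lesssim J^3$. Prop. 3 supplies the two reverse inequalities. ∎

## V. Selection of $\alpha_j$ for a Monotone Blur

The example above relies on notches. We now assume that $m$ is nonincreasing in $|\omega|$, with no condition on its rate of decay.

*Algorithm 2:*

(i) Set $\alpha_{J+1}=m(0)$ and

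$$\alpha_1=\max_\omega m(\omega)\min(1,2|\omega|/\pi)^{2K},$$

$$\alpha_j=\max_\omega m(\omega)\min(1,2^j|\omega|/\pi)^{K+r}\qquad(2\le j\le J).$$

(ii) Multiply all the $\alpha_j$ by $2\max m\sum_j\Psi_j/\alpha_j$.

The only eigenvalue needed is $\rho=4^{-r}$, which is computed once for the filter.

*Proposition 5:* If $m>0$ is nonincreasing in $|\omega|$, Algorithm 2 returns an admissible $\alpha$ with $L(\alpha,w)\lesssim\kappa_{\rm c}$. In particular, $\kappa_{\rm s}\asymp\kappa_{\rm c}$.

*Proof:* Let $\alpha$ denote the output of (i). It is nondecreasing in $j$, so (ii) makes it admissible by Prop. 2. The factor in (ii) is bounded. Indeed, the terms with $2^j|\omega|\ge\pi$ or $j=J+1$ sum to at most $1$. By (5), the term $j=1$ is $O(1)$ and each remaining term is $O((2^j|\omega|)^{K-r})$. It remains to bound $L(\alpha,w)$.

*Step 1: Consequences of admissibility.* Let $\mu_j=m(\pi2^{-j})$ for $j\le J$ and $\mu_{J+1}=m(0)$. Comparing diagonal entries, any admissible $D$ satisfies

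$$D_{j,k}\ge\frac{2^j}N\sum_\omega m(\omega)\Psi_j(\omega)\gtrsim\mu_j\qquad(j\le J).$$

Here we kept only the $N2^{-j-1}$ frequencies with $\pi2^{-j-1}<|\omega|\le\pi2^{-j}$. By (7), we also have $\mu_{J+1}\le s_{J+1}(m)$ and $\alpha_1\lesssim s_1(m)$. Taking $D$ optimal and using (10),

$$L(\mu,w)\lesssim\kappa_{\rm c},\qquad\alpha_1s_1(w)\lesssim\kappa_{\rm c}.\tag{14}$$

*Step 2: A Hardy condition.* For $1\le n\le J$, let

$$\nu_n=w(\pi2^{-n})+4^{-Kn}w(\pi-\pi2^{-n}),\qquad E_n=\sum_{i\le n}\rho^{-i}\nu_i.$$

We claim that $E_n\sum_{j\ge n}\rho^j\mu_j\lesssim\kappa_{\rm c}$. For $n<J$, monotonicity gives

$$\sigma:=\frac12\sum_{i\le n}\Big[w(\pi2^{-i})1_{\Omega_i}+w(\pi-\pi2^{-i})1_{\pi+\Omega_{i+1}}\Big]\le w.$$

For $2\le i\le J$ and $\omega\in\Omega_i$, we have $\Phi_i(\omega+\pi)=\Phi_i(\omega)G(\omega)/P(\omega)\asymp4^{-Ki}\Phi_i(\omega)$. So (8) and Lemma 1 give $\mathcal P^{n+1}\sigma\asymp E_n\rho^{n+1}\delta$. Lemma 4 and (14) prove the claim with the sum restricted to $j\ge n+2$. The two missing terms are controlled because $\mu_j$ is nondecreasing.

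For $n=J$, we use in addition that $\nu_J\lesssim\mathcal P^Jw(\pi)\le s_{J+1}(w)\le\kappa_{\rm c}/\mu_{J+1}$. This proves the claim.

Splitting the maximum in (i) into octaves gives $\alpha_j\lesssim\sum_{i\ge j}2^{-(K+r)(i-j)}\mu_i$ for $j\ge2$. Since $2^{-(K+r)}<\rho$, the claim implies

$$E_n\sum_{j\ge n}\rho^j\alpha_j\lesssim\kappa_{\rm c}\qquad(2\le n\le J).\tag{15}$$

*Step 3: Sufficiency.* The sets $\Omega_n\cup(\pi+\Omega_n)$, $2\le n\le J+1$, partition the frequencies. Let $w_n$ and $v_n$ be the corresponding parts of $w$ and of a unit vector $v$. Put $\zeta_n=\max\mathcal Pw_n$.

For $n\le J$, $\mathcal Pw_n$ is supported on $\Omega_{n-1}$, and monotonicity gives $\zeta_n\lesssim\nu_{n-1}+\nu_n$. For $n=J+1$, it is supported on $B_{J-1}$, where $\Phi_{J-1}\asymp1$, so $\zeta_{J+1}\lesssim s_{J+1}(w)$. By (15) and (10), $\alpha_n\zeta_n\lesssim\kappa_{\rm c}$ in both cases.

These supports and (6)–(8) give

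$$s_j(w_n)\lesssim4^{-K(n-j)}\zeta_n\quad(2\le j\le n),\qquad s_j(w_n)\lesssim\rho^{j-n}\zeta_n\quad(j>n).$$

Since $\alpha$ is nondecreasing, we obtain for $j\ge2$

$$\alpha_j^{1/2}\|Q_jw^{1/2}v\|\lesssim\kappa_{\rm c}^{1/2}\sum_{n\ge j}2^{-K(n-j)}\|v_n\|+(\rho^j\alpha_j)^{1/2}\sum_{n<j}(\rho^{-n}\zeta_n)^{1/2}\|v_n\|.$$

Square and sum over $j$. The first part contributes $O(\kappa_{\rm c})$ by Young's inequality. For the second we use the weighted Hardy inequality [13]: for nonnegative sequences $a$ and $b$, the triangular matrix with entries $(a_jb_n)^{1/2}$, $n\le j$, has squared norm at most

$$4\max_n\Big(\sum_{i\le n}b_i\Big)\Big(\sum_{j\ge n}a_j\Big).$$

Take $a_j=\rho^j\alpha_j$, $b_n=\rho^{-n}\zeta_n$ for $2\le n\le J$, and $b_{J+1}=0$. By (15), this part also contributes $O(\kappa_{\rm c})$. Subband $1$ is covered by (14). ∎

The block row-sum rule [1, Prop. 3] has no such guarantee. Let $\epsilon=N^{-2K}$. Take $m=1$ for $|\omega|\le2\pi/N$, $m(\pi)=\epsilon^2$, and $m=\epsilon$ elsewhere. That rule requires

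$$\alpha_1\ge\|Q_1m\Pi_1\|\ge(1-\epsilon)\sqrt{(PG)(2\pi/N)}\gtrsim\epsilon^{1/2},$$

so $L(\alpha,w)\ge\alpha_1w(\pi)\gtrsim\epsilon^{-3/2}$. In contrast, $\alpha'=(\epsilon,1,\dots,1)$ has $L(1/\alpha',m)\lesssim1$ by Prop. 2, and $L(\alpha',w)\le2/\epsilon$ because $P(\pi)=0$. So $\kappa_{\rm c}\lesssim1/\epsilon$. By Props. 1 and 5, Algorithm 2 improves the worst-case rate on this blur by a factor of at least $cN^K$.

## VI. Images

Now let $H$ be an invertible circular convolution on $N\times N$ images. The separable transform has $3J+1$ subbands. They are spanned by $\psi_{j,k}\otimes\phi_{j,l}$ (HL), $\phi_{j,k}\otimes\psi_{j,l}$ (LH), $\psi_{j,k}\otimes\psi_{j,l}$ (HH), and $\phi_{J,k}\otimes\phi_{J,l}$ (LL). We define $L$, $\kappa_{\rm s}$ and $\kappa_{\rm c}$ as before. The second coordinate allows a factor $J$ to be gained at each end of the spectrum.

*Proposition 6:* In two dimensions, $\kappa_{\rm s}\le(3J+1)^2\kappa_{\rm c}$. If $\rho=2^{-K}$, then for every $J$ and every power of two $N\ge2^{J+2}$, some real invertible $H$ has $\kappa_{\rm s}\gtrsim J^2\kappa_{\rm c}$.

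The condition holds for the Haar filter, where $K=1$ and $\mathcal L1=1/2$. It also holds for the length-4 Daubechies filter, where $K=2$, $|q|^2=(2-\cos\omega)/8$ and $\mathcal L1=1/4$.

*Proof:* The first bound in Lemma 2 holds with products of classes in place of classes. The upper bound follows as in Corollary 1.

Let $Y=\{\pm\pi2^{-J-1}\}$, which is disjoint from $X$. For $j\le J$, (5) gives $\Phi_j\asymp1$ and $\Psi_j\asymp\rho^{2(J-j)}$ on $Y$. For $R>0$, define

$$m_1(\omega,\xi)=\delta(\omega)1_X(\omega)1_Y(\xi),\qquad w_1(\omega,\xi)=m_1(\xi,\omega),\qquad m=\frac{1+Rm_1}{1+Rw_1}.$$

The supports of $m_1$ and $w_1$ are disjoint. Hence $Rm_1\le m\le1+Rm_1$ and $Rw_1\le w\le1+Rw_1$.

*Coefficientwise steps.* Let $D_{j,k,l}$ be $\beta_{j,k}/\beta_{j,l}$ multiplied by $\rho^{j-J}$ in HL, by $\rho^{J-j}$ in LH, and by $1$ in HH and LL. Exchanging the coordinates turns $D$ into $1/D$, so $L(D,w_1)=L(1/D,m_1)$.

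To bound the latter, we may treat each $\xi\in Y$ separately. Summing over $l$ produces the factor $\bar\beta_j\Phi_j(\xi)$ or $\bar\beta_j\Psi_j(\xi)$. In all four subband types, the weight left on the first coordinate is $O(\rho^{J-j}/\beta_{j,k})$. Lemma 6 gives $L(1/D,m_1)\lesssim\rho^J$. For sufficiently large $R$, it follows that $\kappa_{\rm c}\lesssim R^2\rho^{2J}$.

*Subband steps.* Let $\alpha_j$ be the value of a subband array on the $j$th HL subband, and keep only these subbands. Apply Lemma 4 to the first coordinate of $m_1$. Then apply it to the second coordinate of $w_1$, using $\Pi_j\ge Q_{j+1}$. This gives

$$L(1/\alpha,m)\gtrsim R\sum_{j\le J}\frac{\rho^j}{\alpha_j},\qquad L(\alpha,w)\gtrsim R\rho^{2J}\sum_{j\le J}\frac{\alpha_j}{\rho^j}.$$

By the Cauchy–Schwarz inequality, $\kappa_{\rm s}\gtrsim J^2R^2\rho^{2J}$. ∎

## VII. Conclusion

A time-invariant distortion does not make one step size per subband optimal. For orthonormal filters satisfying (2), the largest loss in one dimension is proportional to the number of stages. For monotone blurs the loss is bounded, and Algorithm 2 comes within a constant factor of the best diagonal rule. For images the loss can be quadratic in the number of stages.

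These statements concern the worst case over observations. A particular sparse minimizer may converge much faster, and we have not compared the two kinds of rule under a sparsity constraint. We have also not determined the order of the gain for overcomplete frames, or for images when $\rho\ne2^{-K}$.
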